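# Quantile Improvement in the Cross-Entropy Method with Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine whether the quantile improvement theorem for the cross-entropy method survives finite sampling. In each round, the method draws $N$ points from a product distribution over $n$ variables, keeps the best fraction $q$, and refits the marginals. With infinitely many samples, the upper $q$-quantile of the objective is known never to decrease. We first prove that a single round retains this property up to a slack of order $N^{-1/2}$, in any dimension. We then show that it fails over many rounds. There is an objective on $\{0,1\}^n$ such that, for every step size and every $n^2\le N\le e^{c\sqrt n}$, the model moves from the uniform distribution to the worst $e^{-\Omega(n)}$ fraction of the cube and stays there, with high probability. The same holds for retraining on best-of-$B$ samples. Therefore, we analyze the version of the method whose cutoff is never lowered. For every objective, it retains approximate quantile improvement over $T$ rounds with $O(\log^3T)$ samples per round, independently of the number of variables and of their alphabets.

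## 1. Introduction

Refitting a model to its own best samples is a widely used way to learn from a black-box score. The cross-entropy method (Rubinstein, 1999; de Boer et al., 2005) draws a batch, keeps a fixed fraction with the highest scores, and moves toward the maximum likelihood fit. On discrete domains the model is usually a product distribution. The method then includes the univariate marginal distribution algorithm (Mühlenbein and Paaß, 1996) and population-based incremental learning (Baluja, 1994). Mannor et al. (2003) applied it to policy search, with one variable for each state. A related scheme for fine-tuning generative models retrains on the best of every $B$ samples (Dong et al., 2023).

A product distribution cannot represent the dependence among the selected points, so it is not obvious that refitting helps. The main justification that holds for every objective is *quantile improvement*. Ollivier et al. (2017) showed that the upper $q$-quantile of the objective is monotone along the continuous-time, infinite-sample flow. Akimoto and Ollivier (2013) extended this to every step size up to one. The analogous statement for the mean, when samples are weighted by their values, goes back to Baum and Eagon (1967) and Dayan and Hinton (1997).

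Less is known about the algorithm that is actually run. The finite-sample statement of Akimoto and Ollivier (2013) is asymptotic in the sample size, with the objective fixed. Margolin (2005) and Costa et al. (2007) give conditions under which an optimum is eventually found. Doerr and Zheng (2020) quantify the random drift of individual marginals. Lehre and Nguyen (2019) exhibit an objective on which small populations are slow, and Doerr and Krejca (2021) show that a moderately large population removes this difficulty. To our knowledge, the following question has remained open. How many samples per round make quantile improvement hold along a whole run, for every objective? In particular, are polynomially many in the dimension enough?

We give three results. First, for a single round, a sample size independent of the dimension is enough. Second, for a whole run, no polynomial in the dimension is enough. On a suitable objective, the final model is worse than random guessing with overwhelming probability, and a smaller step size does not help. Third, if the method remembers its highest cutoff and rejects everything below it, then a sample size polylogarithmic in the number of rounds is enough, again in any dimension.

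The closest antecedent of our positive results is the work of Livnat et al. (2014) on the evolution of Boolean traits. From it we take the idea of bounding the variance due to sampling by the expected gain due to selection. Their setting differs in three respects. The fitness is a fixed function with values $1$ and $1+\epsilon$. The analysis requires $\epsilon<1/n$. Selection is computed by an exact expectation after an unbiased sampling step. Here the acceptance rule changes with time, selection is strong, and the model is fitted to finitely many selected points whose coordinates are dependent.

Section 2 describes the algorithms and the improvement property. Section 3 states the results, and Section 4 comments on their use. Section 5 concludes with open questions. All proofs are in Appendix A.

## 2. Methodology

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a product of finite sets, and let $f:\Omega\to\mathbb R$ be an objective to be maximized. A *model* is a product distribution $\mu=\bigotimes_i\mu_i$, and $\mu(h)$ denotes the expectation of $h$.

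Ties are broken at random. The *score* of a sample $x$ is the pair $(f(x),U)$, where $U$ is an independent uniform variable on $[0,1]$, and scores are ordered lexicographically. For a score $\gamma$, put
$$a_\gamma(x)=\mathbb P\big((f(x),U)>\gamma\big).$$
We call $\mu(a_\gamma)$ the *rank* of $\gamma$ under $\mu$. The rank of a sample from $\mu$ is uniform on $[0,1]$, and smaller ranks are better.

### 2.1 Rank-Based Refitting

Given kept points $X_1,\dots,X_M$ and a step size $\alpha\in(0,1]$, the refitted model has marginals
$$\hat\mu_i=(1-\alpha)\mu_i+\frac{\alpha}{M}\sum_{j=1}^M\delta_{X_{j,i}}.\tag{1}$$

**Algorithm 1 (Rank-based refitting).** The input is $\mu_0$, $\alpha$, integers $1\le A<B$, and a multiple $N$ of $B$. For $t=0,1,\dots$:

1. Draw $N$ independent samples from $\mu_t$, in groups of size $B$.
2. Keep the $A$ samples with the highest scores in each group.
3. Obtain $\mu_{t+1}$ from $\mu_t$ by (1).

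The kept fraction is $q=A/B$. The case $B=N$ is the *cross-entropy method*, and the case $A=1$ is *best-of-$B$ retraining*.

### 2.2 Quantile Improvement

The upper $r$-quantile in round $t$ is
$$Q_t(r)=\max\{v:\mu_t(f\ge v)\ge r\}.$$

We recall why $Q_t(q)$ is nondecreasing in the infinite-sample cross-entropy method (Akimoto and Ollivier, 2013). Take a score $\gamma$ with rank $q$ and first component $Q_t(q)$. The kept points have law $\nu=a_\gamma\mu_t/q$, and $\mu_{t+1,i}=(1-\alpha)\mu_{t,i}+\alpha\nu_i$. Jensen's inequality gives
$$\frac{\mu_{t+1}(a_\gamma)}{q}=\mathbb E_\nu\frac{\mu_{t+1}}{\mu_t}\ge\exp\Big\{\alpha\sum_i\mathrm{KL}(\nu_i\|\mu_{t,i})\Big\}\ge1.\tag{2}$$

A finite sample locates a quantile only approximately, so we allow a slack $0<\delta\le\min(q,1-q)/2$. We call a run *$\delta$-monotone up to $T$* if
$$Q_t(q-\delta)\ge Q_{t'}(q+\delta)\qquad\text{for all }0\le t'<t\le T.$$

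### 2.3 The Monotone Cutoff

The cross-entropy method recomputes its cutoff from each batch. The following version never lets it decrease.

**Algorithm 2 (Cross-entropy method with a monotone cutoff).** The input is $\mu_0$, $\alpha$, and integers $1\le A<N$, with $q=A/N$. Set $\gamma_{-1}=-\infty$. For $t=0,1,\dots$:

1. Draw $N$ independent samples from $\mu_t$.
2. Let $\gamma_t$ be the larger of $\gamma_{t-1}$ and the $(A+1)$-th highest score.
3. Keep the samples with score above $\gamma_t$ and apply (1). If there are none, set $\mu_{t+1}=\mu_t$.

Whenever the cutoff rises, the round is an ordinary cross-entropy round. Nondecreasing cutoffs were used by Homem-de-Mello and Rubinstein (2002) and Hu et al. (2007), together with sample sizes that are allowed to grow. Here $N$ is fixed.

## 3. Theoretical Studies

Throughout, $q\in(0,1)$ is a fixed rational number. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $q$, or only on $b$ in statements that involve $b$. In particular, they never depend on $n$, the alphabets, $f$ or $\alpha$.

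### 3.1 A Single Round

If empirical marginals are substituted into (2), the exponent loses a term of order $n/N$. The resulting bound is of no use in high dimension. The next proposition avoids this loss.

For a function $g$ with $\mu(g)=0$, let $g=\sum_{S\ne\emptyset}g_S$ be its orthogonal (Hoeffding) decomposition in $L^2(\mu)$, indexed by $S\subseteq[n]$ (O'Donnell, 2014, Chapter 8). Put
$$W(\rho)=\sum_{S\neq\emptyset}\rho^{|S|}\|g_S\|^2.$$

**Proposition 1 (Refitting to accepted samples).** *Let $a:\Omega\to[0,1]$ satisfy $p=\mu(a)\ge1/b$. Let $X_1,\dots,X_M$ be independent with law $\nu=a\mu/p$, and define $\hat\mu$ by (1). Put*
$$g=a/p-1,\qquad Z=\hat\mu(a)/p-1,\qquad \Gamma=M\,W(\alpha/M).$$
*Then:*

*(i) $\mathbb EZ\ge\Gamma/(2b)$;*

*(ii) $\mathbb E\exp\{\lambda(Z-\mathbb EZ)\}\le\exp\{C\lambda^2/M\}$ for all real $\lambda$;*

*(iii) if $M\ge27$ and $\Gamma\le1$, then $\mathbb EZ^2\le C\,\Gamma\,(\Gamma+1/M)^{1/2}$.*

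Part (i) says that the acceptance probability does not decrease in expectation, for any number of samples. Part (ii) bounds its fluctuations. Part (iii) says that when the gain is small, the second moment is smaller still. The first two parts yield the following guarantee.

**Theorem 2 (One round).** *For the cross-entropy method, with any objective and any current model,*
$$\mathbb P\big(Q_{t+1}(q-\delta)\ge Q_t(q+\delta)\,\big|\,\mu_t\big)\ge1-3e^{-cN\delta^2}.$$

### 3.2 Failure over Many Rounds

Theorem 2 cannot be iterated, because each round uses up some slack. The next theorem shows that this loss is real.

**Theorem 3 (Collapse of rank-based refitting).** *For every sufficiently large $n$, there are an objective $f:\{0,1\}^n\to\mathbb R$ and a number $v$ with the following properties.*

*(i) The set $L=\{f\le v\}$ contains at most a fraction $e^{-n/160}$ of the cube.*

*(ii) Run Algorithm 1 from the uniform distribution with $A/B=q$, any $\alpha\in(0,1]$, $N\ge n^2$ and $B\le e^{c\sqrt n}$. With probability at least $1-1/N$,*
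$$\mu_t(L)\ge1-N^{-3}\qquad\text{for all }t\ge C\alpha^{-1}\sqrt{nB}\,\log N.$$

The objective depends only on $n$ and $q$. For the cross-entropy method, the theorem covers every $N$ between $n^2$ and $e^{c\sqrt n}$. In contrast, (2) shows that the infinite-sample method has $\mu_t(L)\le1-q$ for all $t$. For best-of-$B$ retraining with fixed $B$, the theorem covers every $N\ge n^2$.

The mechanism is as follows. Long parities supply randomness that a product model does not learn in the time available. They divide the samples into an upper class of probability $q$ and a lower class, so an exact cutoff would essentially select nothing but the class. The empirical cutoff falls inside one class or the other, and there it favors samples with more ones among a set of signal bits. As the number of ones grows, the two classes move to much lower values. They do so one after the other, and slowly enough that selection within one class outweighs the resistance from the other. This is akin to nontransitive dice (Steinhaus and Trybuła, 1959) and to the endlessly rising scale of Shepard (1964).

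Taking $n=\lceil(c^{-1}\log N)^2\rceil$ in Theorem 3 gives a statement in terms of the number of rounds.

**Corollary 4.** *For every sufficiently large $N$ with $qN$ an integer, there is an objective on $O(\log^2N)$ bits with the following property. With probability at least $1-1/N$, the cross-entropy method with $\alpha=1$ and uniform start is not $\delta$-monotone up to $\lceil C\sqrt N\log^2N\rceil$.*

### 3.3 Analysis of the Monotone Cutoff

By Corollary 4, a guarantee for $T$ rounds of the standard method requires $N$ of order at least $T^2/\log^4T$. With a monotone cutoff, the requirement becomes polylogarithmic.

**Theorem 5 (Quantile improvement along a run).** *For every $\Omega$, $f$, $\mu_0$, $\alpha\in(0,1]$ and $T\ge1$, Algorithm 2 is $\delta$-monotone up to $T$ with probability at least*
$$1-CT\exp\{-c\,\delta N^{1/3}\}.$$

The acceptance probability can fluctuate by order $N^{-1/2}$ in each round, so concentration alone would cover only about $N$ rounds. Proposition 1(iii) shows that the expected gain compensates for these fluctuations, however small that gain is.

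## 4. Computational and Practical Issues

### 4.1 Sample Size and Cost

For failure probability $\beta$, Theorem 5 asks for $N\ge C\delta^{-3}\log^3(2T/\beta)$. Algorithm 2 stores one extra score and makes no extra evaluations of $f$. One could instead enforce monotonicity by testing each new model on a fresh batch and undoing bad updates. The theorem shows that, with a monotone cutoff, this is unnecessary with high probability.

### 4.2 Scope of the Results

Our statements concern the fitted model, which is the output in policy search and fine-tuning. They do not concern the best point seen so far, which can always be stored. We have not optimized the constants, and the dimension required by our proof of Theorem 3 is very large.

## 5. Discussion

### 5.1 Summary

With finitely many samples, approximate quantile improvement holds for one round of the cross-entropy method in any dimension. Over a whole run, no polynomial sample size guarantees it, and the model can concentrate on an exponentially small set of worst points. A monotone cutoff restores the guarantee with a sample size independent of the dimension.

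### 5.2 Future Work

Two quantitative questions remain. We do not know whether the upper limit $e^{c\sqrt n}$ in Theorem 3 can be raised to $e^{cn}$, or whether $\log^3T$ in Theorem 5 can be reduced to $\log T$. It would also be useful to extend Proposition 1 to Bayesian networks and other autoregressive models.

## Appendix A. Main Proofs

### A.1 Proof of Proposition 1

We have $-1\le g\le b-1$, $\|g\|^2\le b$ and $Z=\hat\mu(g)$. For $I\subseteq[n]$, let
$$g^I=\mathbb E_\mu[g\mid x_I]=\sum_{\emptyset\ne S\subseteq I}g_S.$$
The marginal $\nu_I$ has density $1+g^I$ with respect to $\mu_I$. Orthogonality gives three standard facts.

- **(F1)** If $I$ contains each coordinate independently with probability $\rho$, then $\mathbb E\|g^I\|^2=W(\rho)$.
- **(F2)** Let $Y\sim\mu$. Form $Y'$ by independently copying each $Y_i$ with probability $\rho$ and resampling it otherwise. Then $\mathbb E\,g(Y)g(Y')=W(\rho)$.
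- **(F3)** For disjoint sets $I_j$, $\sum_j\|g^{I_j}\|^2\le b$.

We begin with a lemma.

**Lemma 6.** *Let $u_1,\dots,u_M$ be functions of disjoint sets of coordinates, each with oscillation at most one, and let $u=\sum_lu_l$. Then*
$$\log\mathbb E_\nu e^{u-\mathbb E_\nu u}\le2b^2\sum_l\mathrm{Var}_\mu(u_l).$$

*Proof.* Let $u'$ be an independent copy of $u$. We use Jensen's inequality, then $\nu\le b\mu$, and then Bernoulli's inequality:
$$\begin{aligned}
\mathbb E_\nu e^{u-\mathbb E_\nu u}&\le\mathbb E_{\nu\otimes\nu}\cosh(u-u')\\
&\le1+b^2\,\mathbb E_{\mu\otimes\mu}[\cosh(u-u')-1]\\
&\le\big(\mathbb E_{\mu\otimes\mu}\cosh(u-u')\big)^{b^2}.
\end{aligned}$$
Under $\mu\otimes\mu$, the differences $u_l-u_l'$ are independent and symmetric. The last expectation is therefore $\prod_l\mathbb E\cosh(u_l-u_l')$. Since $\cosh z\le1+z^2$ for $|z|\le1$, each factor is at most $\exp\{2\mathrm{Var}_\mu(u_l)\}$. ∎

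Put $\eta=\alpha/M$. Let $\pi(1),\dots,\pi(n)$ be independent labels. Each equals $j$ with probability $\eta$ for $j=1,\dots,M$, and equals $0$ otherwise. Let $I_j=\pi^{-1}(j)$. Take an independent $X_0\sim\mu$ and set $Y_i=X_{\pi(i),i}$. Given $X_1,\dots,X_M$, the point $Y$ has law $\hat\mu$.

**(i)** Given $\pi$ alone, $Y$ has density $\Lambda=\prod_{j\ge1}(1+g^{I_j})$ with respect to $\mu$. Hence
$$1+\mathbb EZ=\mathbb E_\pi\mathbb E_\nu\Lambda\ge1+\mathbb E_\pi\mathbb E_\nu\log\Lambda=1+M\,\mathbb E\,\mathrm{KL}(\nu_{I_1}\|\mu_{I_1}).$$
On $[-1,b-1]$ we have $(1+z)\log(1+z)-z\ge z^2/(2b)$. So $\mathrm{KL}(\nu_I\|\mu_I)\ge\|g^I\|^2/(2b)$, and (F1) gives the claim.

**(ii)** Let $h(x)\in[0,1]$ be the expectation of $a$ after each coordinate of $x$ is resampled from $\mu_i$ with probability $1-\alpha$. Then $\hat\mu(a)$ is the expectation of $h$ under the product of the empirical marginals.

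Assign the coordinates independently and uniformly to blocks $J_1,\dots,J_M$, with indices taken modulo $M$. Let $Y^l$ be the point that agrees with $X_j$ on $J_{j-l}$ for every $j$. Then
$$\hat\mu(a)=\mathbb E_J\,\frac1M\sum_{l=1}^Mh(Y^l).\tag{3}$$

Fix the blocks, and let $h_{l,j}=\mathbb E[h(Y^l)\mid X_1,\dots,X_j]$. Given $X_1,\dots,X_{j-1}$, this is a $[0,1]$-valued function of the coordinates of $X_j$ in $J_{j-l}$. It is defined for all their values by integrating out the later samples. These blocks are disjoint for different $l$.

For any block $I$, we have the pointwise bound
$$\mu_I\le2\nu_I+2(\sqrt{\mu_I}-\sqrt{\nu_I})^2\le2\nu_I+2(g^I)^2\mu_I.$$
Integrating $(h_{l,j}-h_{l,j-1})^2\le1$ against it gives
$$\mathrm{Var}_\mu(h_{l,j})\le2\mathrm{Var}_\nu(h_{l,j})+2\|g^{J_{j-l}}\|^2,\tag{4}$$
where the variances are over $X_j$.

Let $|z|\le1/(32b^2)$ and $\Phi(y)=zy-16b^2z^2y^2$. On $[0,1]$ we have $|\Phi'|\le2|z|\le1$. Apply Lemma 6 to $u_l=\Phi(h_{l,j})$. By (4) and (F3), the resulting bound is at most
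$$16b^2z^2\Big(\sum_l\mathrm{Var}_\nu(h_{l,j})+b\Big).$$
On the other hand, $\mathbb E_\nu u_l=\Phi(h_{l,j-1})-16b^2z^2\mathrm{Var}_\nu(h_{l,j})$. The variance terms cancel, and so
$$\mathbb E\Big[\exp\sum_l\big(\Phi(h_{l,j})-\Phi(h_{l,j-1})\big)\,\Big|\,X_1,\dots,X_{j-1}\Big]\le e^{16b^3z^2}.$$
Iterate over $j$, and bound the quadratic part of $\sum_l\Phi$ by $16b^2z^2M$. This yields
$$\mathbb E\exp\Big\{z\sum_l\big(h(Y^l)-\mathbb Eh(Y^l)\big)\Big\}\le e^{32b^3z^2M}.$$
The same inequality holds for $|z|>1/(32b^2)$, because its left side is at most $e^{|z|M}$. Now apply Jensen's inequality to (3) with $z=\lambda/(pM)$. This proves (ii) with $C=32b^5$.

**(iii)** In this part, $\mathbb E_0$ denotes expectation when $X_1,\dots,X_M$ are drawn from $\mu$ instead of $\nu$. Consider the polynomial
$$F(z)=\mathbb E_0\Big[Z^2\prod_{j=1}^M\big(1+z\,g(X_j)\big)\Big]=\sum_{r=0}^MF_rz^r.$$
We want to bound $F(1)=\mathbb EZ^2$. All factors are nonnegative at $z=-1/b$, so $F(-1/b)\ge0$. This implies $F_1\le bF_0+\sum_{r\ge2}|F_r|$, and therefore
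$$\mathbb EZ^2\le(1+b)F_0+2\sum_{r\ge2}|F_r|.\tag{5}$$

Build $Y'$ from the same $X_1,\dots,X_M$, with independent copies $\pi'$ and $X_0'$. Then $Z^2$ is the conditional expectation of $g(Y)g(Y')$. At each coordinate, $Y$ and $Y'$ use the same sample with probability $M\eta^2\le\eta$. By (F2), $F_0\le\Gamma/M$. Put $\Gamma_*=MW(3\eta)$.

*The terms with $r\ge3$.* Let $K_j=I_j\cup I_j'$. Integrating out the unused coordinates gives
$$F_r=\mathbb E_0\Big[g(Y)g(Y')\sum_{|J|=r}\prod_{j\in J}g^{K_j}(X_j)\Big],$$
where $J$ ranges over subsets of $[M]$. A coordinate belongs to $d$ specified sets $K_j$ with probability at most $(2\eta)^d$. Expanding each squared norm into its orthogonal components, we get
$$\mathbb E\prod_{j\in J}\|g^{K_j}\|^2\le W(2\eta)^{|J|}.\tag{6}$$
Given $\pi$ and $\pi'$, the products for different $J$ are orthogonal. The Cauchy–Schwarz inequality now yields
$$|F_r|\le b^2\,\Gamma_*^{r/2}/\sqrt{r!}.\tag{7}$$

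*The term with $r=2$.* Define
$$V=\mathbb E[g(Y)\mid I_1,I_2,X_1,\dots,X_M],\qquad H=\mathbb E_0[V^2\mid I_1,I_2,X_1,X_2],$$
and define $V'$ and $H'$ from $\pi'$ in the same way. Then
$$F_2=\binom M2\,\mathbb E_0\big[VV'g^{K_1}(X_1)g^{K_2}(X_2)\big].$$
Apply Cauchy–Schwarz first over $X_3,\dots,X_M$, and then over the remaining variables. With (6), this gives
$$|F_2|\le M^2\,W(2\eta)\,(\mathbb E_0HH')^{1/2}.$$

Consider two copies of $Y$ that share $I_1,I_2,X_1,\dots,X_M$ and are conditionally independent. At each coordinate they use the same sample with probability
$$2\eta+\frac{(M-2)\eta^2}{1-2\eta}\le3\eta.$$
By (F2), $\mathbb E_0H=\mathbb E_0V^2\le W(3\eta)$.

Next, $H\in[0,b^2]$ is a function of independent variables $D_1,\dots,D_n$. Here $D_i=(\pi(i),Y_i)$ if $\pi(i)\in\{1,2\}$, and $D_i$ is a fixed symbol otherwise. For every function $u$,
$$\mathrm{Var}\big(\mathbb E[u(D_i)\mid X_{1,i},X_{2,i}]\big)=\eta^2\sum_{j=1}^2\mathrm{Var}\,u(j,X_{j,i})\le\eta\,\mathrm{Var}\,u(D_i).$$
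Conditional expectation given $(X_1,X_2)$ is the tensor product of these operators. Each preserves constants and maps centered functions to centered functions. Applying the product to the orthogonal components of $H$, as in the tensorization of maximal correlation (Witsenhausen, 1975), gives
$$\mathrm{Var}\big(\mathbb E[H\mid X_1,X_2]\big)\le\eta\,\mathrm{Var}(H).$$
Since $H$ and $H'$ are independent and identically distributed given $(X_1,X_2)$,
$$\mathbb E_0HH'\le W(3\eta)^2+\eta b^2W(3\eta).$$
It follows that
$$|F_2|\le\Gamma_*^2+b\,\Gamma_*^{3/2}.\tag{8}$$

*Conclusion.* Since $27\eta\le1$, separating the sets of size one in $W$ gives
$$\Gamma_*\le MW(27\eta)\le27\Gamma+729b/M\le C.$$
By (7) and (8), $\sum_{r\ge2}|F_r|\le C\Gamma_*^{3/2}$. Hölder's inequality gives $W(3\eta)\le W(\eta)^{2/3}W(27\eta)^{1/3}$, so
$$\Gamma_*^{3/2}\le\Gamma\,(27\Gamma+729b/M)^{1/2}.$$
Substitution in (5) completes the proof. ∎

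### A.2 Proof of Theorem 2

Let $\gamma$ be the $(A+1)$-th highest score in the batch, and let $R$ be its rank. Hoeffding's inequality gives
$$\mathbb P(|R-q|\ge\delta/2)\le2e^{-N\delta^2/2}.\tag{9}$$
Suppose that $|R-q|<\delta/2$, and let $v=Q_t(q+\delta)$. The first component of $\gamma$ is at least $v$, since otherwise $R\ge\mu_t(f\ge v)\ge q+\delta$.

Given $\gamma$, the $A$ kept points are independent with law $a_\gamma\mu_t/R$. Apply Proposition 1(i) and (ii) with $b=2/q$. Except with probability $e^{-cN\delta^2}$, we have $Z\ge-\delta/2$, and then
$$\mu_{t+1}(f\ge v)\ge\mu_{t+1}(a_\gamma)=R(1+Z)\ge q-\delta.\qquad∎$$

### A.3 Proof of Theorem 3

**The objective.** Put
$$k=\lfloor n/3\rfloor,\qquad\ell=\lfloor\sqrt k\rfloor,\qquad\theta=\frac1{3000\sqrt k},\qquad\varepsilon=e^{-\theta k/20}.$$
The first $k$ bits are *signal bits*, and $s$ denotes their sum. The next $2\ell^2$ bits are *noise bits*, arranged in $2\ell$ blocks of length $\ell$. The remaining bits are ignored.

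The parities of the first $\ell$ blocks are the binary digits of a number $\xi\in[0,1)$. The parities of the other $\ell$ blocks are those of $\zeta\in[0,1)$. Define
$$\varphi(s)=e^{-\theta(s-0.6k)_+}\mathbf 1\{s<0.9k\},\qquad\psi(s)=e^{-\theta(0.9k-s)_+}\mathbf 1\{s>0.6k\}.$$
Each point is assigned to a band as follows.

| Class | Condition | Band |
|---|---|---|
| upper: $\xi<q$ | $\zeta\ge\psi(s)$ | 3 |
| lower: $\xi\ge q$ | $\zeta<\varphi(s)$ | 2 |
| upper: $\xi<q$ | $\zeta<\psi(s)$ | 1 |
| lower: $\xi\ge q$ | $\zeta\ge\varphi(s)$ | 0 |

Let
$$f=(k+1)\cdot\text{band}+s,\qquad v=2k+1.$$
Then $L$ is the union of bands 0 and 1, and
$$\{s\ge0.9k\}\subseteq L\subseteq\{s>0.6k\}.$$
By Hoeffding's inequality, the uniform measure of $L$ is at most $e^{-k/50}$. This proves (i).

The function $\varphi$ is nonincreasing and $\psi$ is nondecreasing. For large $k$,
$$\varphi(s+1)\ge(1-\theta)\varphi(s)-\varepsilon,\qquad\psi(s)\ge(1-\theta)\psi(s+1)-\varepsilon.\tag{10}$$

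**The mean update.** Let $m_{t,i}$ be the mean of bit $i$ under $\mu_t$. Let $\Delta_i$ be the probability that a given sample is kept when its $i$-th bit is set to one, minus the same probability when that bit is set to zero. A sample is kept with probability $q$, so
$$\mathbb E[m_{t+1,i}\mid\mu_t]-m_{t,i}=\frac\alpha q\,m_{t,i}(1-m_{t,i})\,\Delta_i.\tag{11}$$

We control $\Delta_i$ with three lemmas. A *threshold function* is a function on the integers of the form
$$w(y)=\beta\mathbf 1\{y\ge j\}+(1-\beta)\mathbf 1\{y\ge j+1\},\qquad\beta\in[0,1].$$

**Lemma 7.** *Let $S$ be a sum of at most $k$ independent Bernoulli variables, and let $w$ be a threshold function. If $\mathbb Ew(S)\le u\le\mathbb Ew(S+1)$, then*
$$\mathbb E[w(S+1)-w(S)]\ge\frac{\min(u,1-u)}{12\sqrt k}.$$

*Proof.* The law of $S$ is log-concave (Keilson and Gerber, 1971), so $\mathbb P(S=l)/\mathbb P(S\ge l)$ is nondecreasing on its support.

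Suppose that $\mathbb P(S\le l)\ge1/2$. By Chebyshev's inequality, the integers $l'\le l$ within $\sqrt k$ of $\mathbb ES$ carry mass at least $1/4$. There are at most $3\sqrt k$ of them, so one has mass at least $1/(12\sqrt k)$. Hence
$$\mathbb P(S=l)\ge\mathbb P(S\ge l)/(12\sqrt k).$$
By symmetry, $\mathbb P(S\ge l)\ge1/2$ implies $\mathbb P(S=l)\ge\mathbb P(S\le l)/(12\sqrt k)$.

The quantity to be bounded equals $\beta\mathbb P(S=j-1)+(1-\beta)\mathbb P(S=j)$. If $\mathbb P(S\ge j)\le1/2$, the first inequality applies at $j-1$ and $j$, and gives the lower bound $\mathbb Ew(S+1)/(12\sqrt k)$. Otherwise the second applies, and gives $(1-\mathbb Ew(S))/(12\sqrt k)$. ∎

**Lemma 8.** *Let $\sigma^2=q(1-q)/(B+1)$. Suppose that every noise bit has mean in $[1/4,3/4]$, that $n$ is large, and that $B\le e^{c\sqrt n}$ with $c$ small enough. Then $\Delta_i\ge2\theta\sigma$ for every signal bit $i$.*

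*Proof.* Let $S$ be the sum of the other signal bits of the given sample.

*Step 1: an idealized model.* Each block parity has bias at most $2^{-\ell}$. Given $s$, the probabilities of bands $3,2,1,0$ are therefore within $\varepsilon$ of
$$q(1-\psi(s)),\quad(1-q)\varphi(s),\quad q\psi(s),\quad(1-q)(1-\varphi(s)).$$
We replace them by these values, and distinguish two cases.

- Case 1: $\mathbb Es\le0.75k$. We also replace $\psi$ by zero.
- Case 2: $\mathbb Es>0.75k$. We also replace $\varphi$ by zero.

We have $\psi\le\varepsilon^2$ on $[0,0.8k]$ and $\varphi\le\varepsilon^2$ on $[0.7k,k]$. By Hoeffding's inequality, the function that was removed has expectation at most $\varepsilon$ at each of $s$, $S$ and $S+1$. Coupling the $B$ members of the group shows that these replacements change $\Delta_i$ by at most $CB\varepsilon$.

In both cases, every upper point now outranks every lower point. The upper class has probability exactly $q$, whatever the value of $s$.

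*Step 2: conditioning on the cutoff.* The given sample is kept exactly when its score exceeds $\gamma$, the $A$-th highest score among the other $B-1$ members. The rank $R$ of $\gamma$ has law $\mathrm{Beta}(A,B-A)$, with mean $q$ and variance $\sigma^2$.

Let $\kappa(y)$ be the probability that a sample with signal sum $y$ has score above $\gamma$. Given $\gamma$, we have $\mathbb E\kappa(s)=R$. Put $d(\gamma)=\mathbb E[\kappa(S+1)-\kappa(S)]$, so that the idealized value of $\Delta_i$ is $\mathbb Ed(\gamma)$.

*Step 3: Case 1.* If $R<q$, then $\gamma$ is in band 3, and $\kappa=qw$ for a threshold function $w$ with $\mathbb Ew(s)=R/q$. Lemma 7 gives
$$d(\gamma)\ge\frac{\min(R,q-R)}{12\sqrt k}.$$

If $R>q$, then $\kappa=q+(1-q)w$ with $w=\varphi w_2+(1-\varphi)w_0$. Here $w_2$ and $w_0$ are the nondecreasing probabilities of exceeding $\gamma$ from bands 2 and 0. By (10),
$$w(y+1)\ge(1-\theta)w(y)-\varepsilon.$$
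Since $\mathbb Ew(s)$ is a convex combination of $\mathbb Ew(S)$ and $\mathbb Ew(S+1)$, this also gives $\mathbb Ew(S)\le2\mathbb Ew(s)+2\varepsilon$. As $(1-q)\mathbb Ew(s)=R-q$, we obtain
$$d(\gamma)\ge-2\theta|R-q|-2\varepsilon.\tag{12}$$

*Step 4: Case 2.* If $R>q$, then $\gamma$ is in band 0, and $\kappa=q+(1-q)w$ for a threshold function $w$. Lemma 7 gives
$$d(\gamma)\ge\frac{\min(R-q,1-R)}{12\sqrt k}.$$

If $R<q$, then $\kappa=q-qw$ with $w=\psi w_1+(1-\psi)w_3$. Here $w_1$ and $w_3$ are the nonincreasing probabilities of falling below $\gamma$ from bands 1 and 3. By (10), $w(y)\ge(1-\theta)w(y+1)-\varepsilon$. Thus $\mathbb Ew(S+1)\le2\mathbb Ew(s)+2\varepsilon$. Since $q\,\mathbb Ew(s)=q-R$, inequality (12) holds again.

*Step 5: averaging over the cutoff.* The density of $R$ is log-concave. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$, and it has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

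For each of the intervals $(0,q)$ and $(q,1)$, it follows that $R$ lies in the interval and at least $\sigma/10$ from its endpoints with probability at least $1/e-1/5>1/6$. In both cases,
$$\Delta_i\ge\frac{\sigma}{720\sqrt k}-2\theta\sigma-CB\varepsilon.$$
Since $4\theta=1/(750\sqrt k)$ and $\varepsilon=e^{-\sqrt k/60000}$, the right side is at least $2\theta\sigma$ under the stated conditions. ∎

Let $e_t=\sum_{i\le k}(1-m_{t,i})$ be the expected number of zero signal bits.

**Lemma 9.** *If $N\ge4$ and $e_t\le N^{-3}$, then $\Delta_i\ge0$ for every signal bit, whatever the means of the noise bits.*

*Proof.* With probability at least $1-Be_t$, all signal bits in the group other than the one being set are equal to one. This event is independent of the noise bits. On it, upper points are in band 1 and lower points are in band 0.

If the bit is set to one, the sample is kept with probability $A/B$, by symmetry. If it is set to zero, the sample is last in its band. It is then kept with probability $\mathbb E[(J/B)\mathbf 1\{J\le A\}]$, where the binomial variable $J$ counts the upper points in the group. The difference is at least $\mathbb P(J\ne A)/B$.

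Since $1\le A\le B-1$, the binomial formula gives
$$\mathbb P(J=A-1)\,\mathbb P(J=A+1)\ge\mathbb P(J=A)^2/4.$$
The two probabilities on the left thus sum to at least $\mathbb P(J=A)$, and so $\mathbb P(J\ne A)\ge1/2$. Therefore $\Delta_i\ge(1-Be_t)/(2B)-Be_t\ge0$. ∎

**Proof of (ii).** Let $\omega=N^{-1/16}$ and $T=\lceil C_1\alpha^{-1}\sqrt{nB}\log N\rceil$, with $C_1$ chosen below. Since $n\le\sqrt N$ and $B\le N$, we have $\alpha T\le CN^{3/4}\log N$.

Let $\tau$ be the first round in which some noise bit has $|m_{t,i}-1/2|>\omega$, or some signal bit has $m_{t,i}<1/3$. We first show that $\tau>T$ with high probability.

Replacing one sample, together with its tie-breaker, changes at most one kept point. It therefore changes $m_{t+1,i}$ by at most $\alpha/(qN)$. By the bounded differences inequality (McDiarmid, 1989), the centered increment of $m_{t,i}$ has conditional moment generating function at most $\exp\{\lambda^2\alpha^2/(8q^2N)\}$. Doob's maximal inequality and a union bound show that the martingale parts of all $n$ means stay within $\omega/2$ up to time $T$, except with probability
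$$2n\exp\Big\{-\frac{\omega^2q^2N}{2\alpha^2T}\Big\}\le2n\exp\Big\{-\frac{cN^{1/8}}{\log N}\Big\}\le\frac1{2N}.$$

Before $\tau$, signal bits have nonnegative drift by Lemma 8. For a noise bit, the parity of the rest of its block has bias at most $(2\omega)^{\ell-1}$, so $|\Delta_i|\le(2\omega)^{\ell-1}$. By (11), its total drift up to $T\wedge\tau$ is at most $\alpha T(2\omega)^{\ell-1}/q$ in absolute value. This is below $\omega/2$ for large $n$. Hence $\mathbb P(\tau\le T)\le1/(2N)$.

For $t<\tau$, equation (11) and Lemma 8 give $\mathbb E[e_{t+1}\mid\mu_t]\le(1-\alpha\theta\sigma/2)\,e_t$. Since $\theta\sigma\ge c/\sqrt{nB}$, a large enough $C_1$ ensures that
$$\mathbb E[e_T\mathbf 1\{\tau>T\}]\le k\,e^{-\alpha\theta\sigma T/2}\le N^{-5}.$$

By Lemma 9, the process $(e_t)_{t\ge T}$, stopped when it exceeds $N^{-3}$, is a nonnegative supermartingale. Consequently,
$$\mathbb P\Big(\tau>T,\ \sup_{t\ge T}e_t>N^{-3}\Big)\le N^{-2}.$$
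With probability at least $1-1/N$, we conclude that for all $t\ge T$,
$$\mu_t(L)\ge\mu_t(s=k)\ge1-e_t\ge1-N^{-3}.\qquad∎$$

### A.4 Proof of Theorem 5

We first turn Proposition 1 into an exponential inequality.

**Lemma 10.** *In the setting of Proposition 1, let $M\ge27$. There is $c_0\in(0,1]$, depending only on $b$, such that for $0\le\lambda\le c_0M^{1/3}$,*
$$\mathbb E\big[e^{-\lambda Z}\mathbf 1\{Z\ge-M^{-1/3}\}\big]\le1.$$
*Moreover, $\mathbb P(Z<-M^{-1/3})\le e^{-cM^{1/3}}$.*

*Proof.* The tail bound follows from Proposition 1(ii), since $\mathbb EZ\ge0$.

If $\Gamma\ge M^{-2/3}$, parts (i) and (ii) give
$$\mathbb Ee^{-\lambda Z}\le\exp\Big\{-\frac{\lambda M^{-2/3}}{2b}+\frac{C\lambda^2}M\Big\},$$
which is at most one for small $c_0$.

If $\Gamma<M^{-2/3}$, we use $e^{-z}\mathbf 1\{z\ge-1\}\le1-z+z^2$, which holds for all real $z$. By parts (i) and (iii), the expectation in the lemma is at most
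$$1-\frac{\lambda\Gamma}{2b}+C\lambda^2\Gamma M^{-1/3}.$$
This is again at most one for small $c_0$. ∎

We may assume that $\delta N^{1/3}$ exceeds a large constant, since otherwise the theorem is vacuous. Take $b=2/q$ and $\lambda=c_0(qN/4)^{1/3}$.

Let $r_t=\mu_t(a_{\gamma_{t-1}})$ be the probability of exceeding the previous cutoff, so that $r_0=1$. Let $R_t$ be the rank of the $(A+1)$-th highest score in round $t$, and let $M_t$ be the number of kept samples. Then
$$p_t:=\mu_t(a_{\gamma_t})=\min(r_t,R_t).$$
Given the past, $\gamma_t$ and $M_t$, the kept points are independent with law $a_{\gamma_t}\mu_t/p_t$. When the cutoff rises, this is the usual property of order statistics. When it does not, we are conditioning only on the number of scores above $\gamma_{t-1}$. Thus $r_{t+1}=p_t(1+Z_t)$ with $Z_t$ as in Proposition 1, whenever $M_t\ge1$.

Let $\tau$ be the first $t$ with $r_t<q-\delta$. Call round $t$ *good* if
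$$|R_t-q|<\delta/2,\qquad M_t\ge qN/4,\qquad Z_t\ge-M_t^{-1/3}.$$
Suppose that $t<\tau$. Then $M_t$ is the minimum of $A$ and a binomial variable with mean at least $qN/2$. The first condition implies $p_t\ge q-\delta\ge1/b$. By (9), the Chernoff bound and Lemma 10, the round is good except with conditional probability $Ce^{-c\delta N^{1/3}}$.

Applying Lemma 10 with parameter $\lambda p_t\le c_0M_t^{1/3}$ also gives, for $t<\tau$,
$$\mathbb E\big[e^{-\lambda r_{t+1}}\mathbf 1\{\text{round }t\text{ is good}\}\,\big|\,\text{past}\big]\le e^{-\lambda r_t}+e^{-\lambda(q-\delta/2)}.$$
Let $\mathcal G$ be the event that all rounds before $T\wedge\tau$ are good. Iterating the last inequality, we obtain
$$\mathbb E\big[e^{-\lambda r_{T\wedge\tau}}\mathbf 1_{\mathcal G}\big]\le e^{-\lambda}+Te^{-\lambda(q-\delta/2)}\le2Te^{-\lambda(q-\delta/2)}.$$
By Markov's inequality, $\mathbb P(\mathcal G,\ \tau\le T)\le2Te^{-\lambda\delta/2}$. So, except with probability $CTe^{-c\delta N^{1/3}}$, all rounds before $T$ are good and $r_t\ge q-\delta$ for all $t\le T$.

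On this event, take $t'<t\le T$ and $v=Q_{t'}(q+\delta)$. Since $R_{t'}<q+\delta$, the first component of $\gamma_{t'}$ is at least $v$, as in the proof of Theorem 2. The same holds for $\gamma_{t-1}\ge\gamma_{t'}$. Therefore $\mu_t(f\ge v)\ge r_t\ge q-\delta$, which means that $Q_t(q-\delta)\ge Q_{t'}(q+\delta)$. ∎
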